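# The exact mean square error in the local invariance principle

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X^{(n)}$ be the empirical process of $n$ independent observations with a continuous positive density $f$ on $[0,1]^d$, $d\ge2$. Rio (1994) coupled $X^{(n)}$ with a Brownian bridge so that the leading term of the mean square error on a bounded function is at most a multiple of $n^{-1/d}$ times its total variation. We determine how small this error can be when it is integrated over the similar copies of a bounded, compactly supported function $\Psi$ of bounded variation, with ratios in $[h_n/2,h_n]$, where $h_n\le1$ and $nh_n^d\to\infty$. After normalization, the infimum over all couplings converges to
$$c_d\,J(\Psi)\int f^{1-1/d},$$
where $J(\Psi)$ is the integral of the squared jumps of $\Psi$. For a bounded Borel set, $J$ is the De Giorgi perimeter, and the formula remains true when the perimeter is infinite. Finite perimeter is therefore necessary as well as sufficient for this rate. One sequence of couplings attains the limit for all $\Psi$ and $(h_n)$, and $c_d\sim(2e/(\pi^3d))^{1/2}$ as $d\to\infty$. The main step is an asymptotic formula for the quadratic Wasserstein distance between $X^{(n)}$ and the bridge in $H^{-s}$, $d/2<s<d$.

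*Mathematics Subject Classifications:* 60F17, 49Q22, 62G07

## 1 Introduction and results

All random objects live on one probability space, which we enlarge whenever necessary.

*Definitions and notations.* Let $d\ge2$ and $I^d=[0,1]^d$, and let $\omega_d$ be the volume of the unit ball. The observations $x_1,x_2,\dots$ are independent with law $\mu$ on $I^d$. Their density $f$ is continuous and positive on $I^d$, and $b=\max f$. We put $X^{(n)}=n^{-1/2}\sum_{i\le n}(\delta_{x_i}-\mu)$.

A Brownian bridge is a centered Gaussian process on $L^2(\mu)$ with the covariance of $X^{(n)}$. A bridge indexed by a smaller class can be extended to $L^2(\mu)$, and we use jointly measurable versions. A *coupling* is a bridge $B_n$ defined jointly with the observations.

We view both processes as random distributions on $\mathbb R^d$, with Fourier transform $\hat T(\xi)=T(e^{-2\pi i\xi\cdot})$. A *weight* is an even, nonnegative, integrable function $v$, and $\|T\|_v^2=\int|\hat T|^2v$. For $s>d/2$, the weight $(1+|\xi|^2)^{-s}$ defines the space $H^{-s}$. This separable space carries both processes, so couplings may be glued in the usual way.

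For $c\le\infty$, we write $Y_n\succeq c$ if $\mathbb P(Y_n\le c')\to0$ for every real $c'<c$.

In dimension one, the uniform rate $n^{-1/2}\log n$ of Komlós, Major and Tusnády (1975) is optimal. For $d\ge2$, Massart (1989) obtained $n^{-1/(2d)}$, up to logarithms, for Vapnik–Chervonenkis classes of sets with regular boundaries. Rio (1994) made the dependence on the class explicit. For a bounded Vapnik–Chervonenkis class with maximal total variation $K$, the leading term of his bound is $n^{-1/(2d)}\sqrt{K\log n}$. It comes from his Lemma 3.2, which for $f=1$ and $|g|\le1$ implies
$$\mathbb E|X^{(n)}(g)-B_n(g)|^2\le C\big(n^{-1/d}K(g)+n^{-1}\log n\big),\tag{1.1}$$
where $K(g)$ is the total variation of $g$. Cattaneo and Yu (2024) obtained faster rates for Lipschitz classes.

In the other direction, Beck (1985) proved a lower bound of order $n^{-1/(2d)}h^{(d-1)/2}$ for the uniform law and balls with radii in $[h/2,h]$. Huang, Lin, Wang and Pang (2026) showed that the least root mean square error in $H^{-s}$ has order $n^{1/2-s/d}$ when $d/2<s<\min(d,1+d/2)$. They extend this to $s<d$ by means of a theorem of Ruan. These results give orders of magnitude. They do not say whether the normalized error has a limit, whether total variation is the right functional in (1.1), or whether it has to be finite.

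*Statement of results.* Let $\Psi$ be a bounded Borel function with compact support. For $x\in\mathbb R^d$, $\theta\in SO(d)$ and $r>0$, put $\Psi_{x,\theta,r}(y)=\Psi(\theta(y-x)/r)$. This function has variation $r^{d-1}K(\Psi)$. Accordingly, with $d\theta$ the Haar probability, we measure the error of a coupling by
$$D_n(\Psi,h)=\frac2h\int_{h/2}^h\int_{SO(d)}\int_{\mathbb R^d}\big|(X^{(n)}-B_n)(\Psi_{x,\theta,r})\big|^2\,r^{1-d}\,dx\,d\theta\,dr.\tag{1.2}$$
Bandwidths are always assumed to satisfy
$$0<h_n\le1,\qquad nh_n^d\to\infty.\tag{1.3}$$
If $\Psi$ has bounded variation, with jump set $\Sigma$ and one-sided traces $\Psi^\pm$, let
$$J(\Psi)=\int_\Sigma(\Psi^+-\Psi^-)^2\,d\mathcal H^{d-1}.$$
In particular, $J(\mathbb 1_A)$ is the De Giorgi perimeter of $A$.

**Theorem 1.1** *There are a constant $c_d\in\,]0,\infty[$, depending only on $d$, and for each $f$ a sequence of couplings $(B_n^*)$, such that the following holds under* (1.3).

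(i) *Let $\Psi$ be bounded, compactly supported and of bounded variation. Every sequence of couplings satisfies*
$$n^{1/d}D_n(\Psi,h_n)\succeq c_d\,J(\Psi)\int f^{1-1/d}.$$
*For $(B_n^*)$, the left side converges in $L^1$ to the right side.*

(ii) *If $A$ is a bounded Borel set of infinite perimeter, then $n^{1/d}D_n(\mathbb 1_A,h_n)\to\infty$ in probability for every sequence of couplings.*

*Remarks.* On average over similar copies, the perimeter is thus exactly the right functional in (1.1) for sets. For functions, total variation is too large: the absolutely continuous and Cantor parts of the gradient cost nothing to first order.

If $\Psi$ is supported in the unit ball, then $D_n(\Psi,h)$ is at most $3^d2^{d-1}h^{1-d}$ times the squared uniform error. Hence Beck's order of magnitude holds for arbitrary shapes.

**Corollary 1.1** *Let $\Psi$ be bounded and supported in the unit ball, and assume* (1.3). *For any sequence of couplings, let $E_n$ be the supremum of $|X^{(n)}-B_n|$ over the $\Psi_{x,\theta,r}$ with $h_n/2\le r\le h_n$. If $\Psi$ has bounded variation, then with probability tending to one*
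$$n^{1/d}h_n^{1-d}E_n^2\ge6^{-d}c_d\,J(\Psi)\int f^{1-1/d}.$$
*If $\Psi$ is the indicator of a set of infinite perimeter, the left side tends to infinity in probability.*

We do not address the factor $\sqrt{\log n}$ in Rio's uniform bound. Our main tool is the next theorem.

**Theorem 1.2** *Let $0<\alpha<d$ and $w(\xi)=(1+|\xi|^2)^{-(d+\alpha)/2}$. There is a constant $\gamma(d,\alpha)\in\,]0,\infty[$, not depending on $f$, such that*
$$\lim_{n\to\infty}n^{\alpha/d}\inf_{B_n}\mathbb E\|X^{(n)}-B_n\|_w^2=\gamma(d,\alpha)\int f^{1-\alpha/d}.$$

The two constants are related by $c_d=\gamma(d,1)/(2\pi^2d\omega_d)$. We have no closed form for them in a fixed dimension, but we can evaluate them in high dimension and compare them with the dyadic scheme.

Call a coupling *cellwise* if $B_n$ and the sample are conditionally independent given the values of $B_n$ on the cubes of a regular partition of $I^d$, with side in $[n^{-1/d},2n^{-1/d}]$. Rio's construction prescribes only such values, and its conditionally independent completion is cellwise.

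**Theorem 1.3** (i) *There is an absolute constant $C$ such that, for $d\ge2$ and $0<\alpha\le d/2$,*
$$\big|\omega_d^{-1-\alpha/d}\gamma(d,\alpha)-2d/\alpha\big|\le C\log d.$$
*In particular, $c_d\sim\pi^{-2}\omega_d^{1/d}\sim(2e/(\pi^3d))^{1/2}$ as $d\to\infty$.*

(ii) *Let $f=1$, and let $\Psi$ and $(h_n)$ be as in Theorem* 1.1(i). *In every dimension, cellwise couplings satisfy $\liminf n^{1/d}\,\mathbb ED_n(\Psi,h_n)\ge J(\Psi)/9$.*

Cellwise couplings therefore lose a factor of order at least $\sqrt d$.

Other values of $\alpha$ apply to density estimators with continuous kernels. Let $\Psi(x)=(1-|x|^2)^\delta\,\mathbb 1_{|x|<1}$. Up to the normalization of $\Psi$, the field
$$\zeta_{n,r}(x)=r^{-d/2}X^{(n)}\big(\Psi((\cdot-x)/r)\big)$$
is $\sqrt{nr^d}$ times the centered kernel estimator with bandwidth $r$. Define $\eta_{n,r}$ in the same way from $B_n$.

**Corollary 1.2** *Let $0\le\delta<(d-1)/2$ and $\alpha=2\delta+1$. Under* (1.3), *every sequence of couplings satisfies*
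$$\frac2{h_n}\int_{h_n/2}^{h_n}(nr^d)^{\alpha/d}\int_{\mathbb R^d}|\zeta_{n,r}-\eta_{n,r}|^2dx\,dr\ \succeq\ \frac{\Gamma(\delta+1)^2}{2\pi^{2\delta+2}}\,\gamma(d,\alpha)\int f^{1-\alpha/d}.$$
*For a suitable sequence, the left side converges in $L^1$ to the right side.*

For the Epanechnikov kernel and $d\ge4$, the exact root mean square order, averaged over bandwidths, is thus $(nh_n^d)^{-3/(2d)}$.

Theorem 1.2 has the form of the limit theorems of Beardwood, Halton and Hammersley (1959) and Zador (1982). Their method of cutting space into cubes applies once the weight is truncated at low frequencies. The difficulty is to remove the truncation without changing the constant, since a coupling built from independent cubes may be poor at large scales. Screening plays this role for Riesz energies (Petrache and Serfaty 2017). Here we replace a small fraction of the sample by Gaussian noise, and use that noise to repair the large scales.

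The repair inequality is proved in Sect. 2. Section 3 treats Sobolev norms and the constants, and Sect. 4 treats kernels. Three lemmas are proved in the Appendix.

## 2 Coupling in a Hilbert space

*Notations.* Let $\Phi$ be a bounded centered random vector in a separable real Hilbert space. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its covariance, with orthonormal eigenvectors $\phi_k$ and closed span $\mathbb H_0$. For $T\in\mathbb H_0$, put $T_k=\lambda_k^{-1/2}\langle T,\phi_k\rangle$. Thus $\|T\|^2=\sum\lambda_kT_k^2$, and we write $|T|^2=\sum T_k^2$.

Let $\Pi_u$ be the projection on the span of the $\phi_k$ with $\lambda_k>u$, and set
$$N(u)=\operatorname{ess\,sup}|\Pi_u\Phi|^2.$$
The function $N$ is nonincreasing and right continuous, and $N(u)$ is at least the rank of $\Pi_u$.

Let $S_n$ be a sum of $n$ independent copies of $\Phi$, and let $G_n$ be centered Gaussian with the same covariance. We write $\mathcal W$ for the quadratic Wasserstein distance between laws and $\operatorname{Ent}$ for relative entropy. Adding the same independent vector to both arguments does not increase $\mathcal W$. In this section, $C$ denotes absolute constants.

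We use Talagrand's (1996) inequality in the following form. For a square integrable $Y$ in $\mathbb H_0$,
$$\mathcal W(Y,G_m)^2\le2m\int_0^\infty\operatorname{Ent}(\Pi_uY\,|\,\Pi_uG_m)\,du\le2m\lambda_1\operatorname{Ent}(Y\,|\,G_m).\tag{2.1}$$
In finite dimension this is inequality (2) of Zhai (2018), summed by parts. The general case follows by projection.

The next lemma is proved in Appendix A. The lemma and the replacement argument after it are adapted from Zhai's paper.

**Lemma 2.1** *Let $\zeta$ be centered in $\mathbb R^k$, with identity covariance and $|\zeta|^2\le N\le m$. If $g$ is an independent standard normal vector, then*
$$\operatorname{Ent}(\zeta+\sqrt m\,g\,|\,\sqrt{m+1}\,g)\le CN^2/m^3.$$

**Theorem 2.1** *Let $1<p<2$ and $\beta=1-p/2$. If $N(u)\le A_0u^{-1/p}$ for all $u>0$, then*
$$\mathcal W(S_n,G_n)^2\le C_pA_0^p\,n^{2\beta},\tag{2.2}$$
*where $C_p$ depends only on $p$. If moreover $N\le N_0$, then*
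$$\mathcal W(S_n,G_n)^2\le C\beta^{-3}A_0^p\,(nN_0)^\beta.\tag{2.3}$$

*Proof.* Put $\Theta(m)=\int_0^\infty N(u)(N(u)\wedge m)\,du$. We first show that, for independent $S_l$ and $G_m$,
$$\mathcal W(S_l+G_m,G_{l+m})^2\le C\Theta(m),\qquad1\le l\le m.\tag{2.4}$$
Let $u_0=\inf\{u>0:N(u)\le m\}$ and $\Pi=\Pi_{u_0}$. Then $N(u_0)\le m$, and $N(u)>m$ for $u<u_0$. By (2.1) and Lemma 2.1,
$$\mathcal W(\Pi\Phi+\Pi G_m,\Pi G_{m+1})^2\le Cm^{-2}\int_0^\infty N(u\vee u_0)^2du\le Cm^{-2}\Theta(m).$$
Replacing the $l$ summands one at a time gives (2.4) for the projections by $\Pi$. In any coupling, the other coordinates contribute at most
$$8m\sum_{\lambda_k\le u_0}\lambda_k\le8m\int_0^{u_0}N(u)\,du\le8\Theta(m).$$
This proves (2.4).

Also $\mathcal W(S_1,G_1)^2\le2\sum\lambda_k\le2\Theta(1)$. Along the chain $S_n,\ S_{n-1}+G_1,\ S_{n-2}+G_2,\ S_{n-4}+G_4,\dots,G_n$, the triangle inequality gives
$$\mathcal W(S_n,G_n)\le C\sum_{1\le2^j\le n}\Theta(2^j)^{1/2}.$$
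The set $\{u:N(u)>t\}$ has length at most $(A_0/t)^p$, so
$$\Theta(m)\le2A_0^p\int_0^{N_0}t^{-p}(t\wedge m)\,dt.$$
With $N_0=\infty$ this is $C_pA_0^pm^{2\beta}$, which gives (2.2). For finite $N_0$, the bound $t\wedge m\le t^{1-\beta}m^\beta$ gives $\Theta(m)\le2\beta^{-1}A_0^p(mN_0)^\beta$, and (2.3) follows. □

We now state the repair inequality. It charges the error on the leading coordinates at the rate $u$, however large their eigenvalues are.

**Theorem 2.2** *Take any coupling of $S_n$ and $G_n$, and let $\Delta=S_n-G_n$. For all $u>0$ and $m\ge1$,*
$$\mathcal W(S_{n+m},G_{n+m})\le\big(\mathbb E\|\Delta-\Pi_u\Delta\|^2\big)^{1/2}+\Big(\frac{n+m}m\,u\,\mathbb E|\Pi_u\Delta|^2\Big)^{1/2}+\mathcal W(\Pi_uS_n,\Pi_uG_n)+\mathcal W(S_m,G_m).$$

*Proof.* Write $\Pi=\Pi_u$. Let $G'$ and $G''$ be copies of $G_m$ and $G_{n+m}$, independent of each other and of the given pair. Put
$$Y=G_n+G'+\Pi\Delta,\qquad Y^*=\Pi Y+(1-\Pi)G''.$$
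We pass from $S_{n+m}$ to $G_{n+m}$ through $S_n+G'$, $Y$ and $Y^*$.

The first step costs at most $\mathcal W(S_m,G_m)$. The second is bounded using $S_n+G'-Y=\Delta-\Pi\Delta$. Since $\Pi Y=\Pi S_n+\Pi G'$, the last step costs at most $\mathcal W(\Pi S_n,\Pi G_n)$.

It remains to compare $Y$ with $Y^*$. Given $(S_n,G_n)$, the vectors $Y$ and $G_n+G'$ are Gaussian, with the same covariance and with means differing by $\Pi\Delta$. Joint convexity of entropy gives
$$\operatorname{Ent}(Y\,|\,G_{n+m})\le\mathbb E|\Pi\Delta|^2/(2m).$$
By the chain rule, this also bounds the mean entropy of the conditional law of $(1-\Pi)Y$ given $\Pi Y$, relative to the law of $(1-\Pi)G''$. Apply (2.1) conditionally on $\Pi Y$ in the range of $1-\Pi$, where all eigenvalues are at most $u$. We obtain
$$\mathcal W(Y,Y^*)^2\le\frac{n+m}m\,u\,\mathbb E|\Pi\Delta|^2.\qquad\square$$

## 3 The least error in Sobolev norms

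Throughout this section,
$$s=(d+\alpha)/2,\qquad p=1+\alpha/d,\qquad\beta=1-p/2.$$
We take $S_n=\sqrt nX^{(n)}$, $G_n=\sqrt nB_n$ and $\Delta=S_n-G_n$. Let $S_n'$ and $G_n'$ be the images of $S_n$ and $G_n$ under $x\mapsto n^{1/d}x$. For a weight $v$, put
$$L_n(v)=n^{-1}\|S_n'-G_n'\|_v^2=\int|\hat X^{(n)}-\hat B_n|^2(n^{1/d}\xi)\,v(\xi)\,d\xi.$$
Both Fourier transforms have second moment $1-|\hat\mu|^2\le1$. Hence, for any coupling and any weights $v,v',q$,
$$\mathbb E|L_n(v)-L_n(v')|\le4\|v-v'\|_1,\qquad n^{\alpha/d}\|X^{(n)}-B_n\|_q^2=L_n\big(n^pq(n^{1/d}\cdot)\big).\tag{3.1}$$

*Proof of Theorem 1.2.* We first solve the problem for $L_n(v)$ with $v$ fixed. This defines $\gamma$ and gives the lower bound. Theorem 2.2 then gives the upper bound. The positivity of $\gamma$ is shown in the proof of Theorem 1.3(i), at the end of the section.

*A fixed weight.* For a finite measure $\nu$ of bounded support, let $P_\nu$ be the compensated Poisson process and $Z_\nu$ the white noise with intensity $\nu$. Let $\mathcal E(v,\nu)$ be the infimum of $\mathbb E\|P_\nu-Z_\nu\|_v^2$ over their couplings.

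We have $\mathcal E(v,\nu)\le2\|v\|_1\nu(\mathbb R^d)$. Moreover $\mathcal E$ is subadditive in $\nu$, because the errors of independent couplings are independent and centered. Tiling a large cube by smaller ones shows that
$$\kappa(v,t)=\lim_{\ell\to\infty}\ell^{-d}\,\mathcal E(v,t\mathbb 1_{[0,\ell]^d}dx)$$
exists for every $t>0$. It is nondecreasing in $v$, and
$$|\kappa(v,t)-\kappa(v',t)|\le4t\|v-v'\|_1,\qquad\kappa(v,t)=t^2\kappa(v(t^{1/d}\cdot),1).\tag{3.2}$$
The second relation follows by dilating space by $t^{1/d}$. In particular, $\kappa$ is continuous in $t$. Put $\kappa_f(v)=\int_{I^d}\kappa(v,f(x))\,dx$.

**Lemma 3.1** *Let $v$ be a weight. Then $L_n(v)\succeq\kappa_f(v)$ for every sequence of couplings, and $\inf_{B_n}\mathbb EL_n(v)\to\kappa_f(v)$.*

*Proof.* Approximate $\sqrt v$ in $L^2$. By (3.1), (3.2) and Markov's inequality, we may assume that $v=|\hat\varphi|^2$, with $\varphi$ real, even, smooth and compactly supported. Then $\|T\|_v=\|\varphi*T\|_2$. In this proof $\mathcal W$ refers to this norm.

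Let $\nu_n=f(n^{-1/d}x)\,dx$. Replacing the sample size by an independent Poisson variable of mean $n$ turns $S_n'$ into $P_{\nu_n}$. Adding an independent normal multiple of $\nu_n$ turns $G_n'$ into $Z_{\nu_n}$. In each case, the change in the Fourier transform has second moment at most $\sqrt n+n|\hat\mu(n^{1/d}\xi)|^2$. By the Riemann–Lebesgue lemma and dominated convergence,
$$\mathcal W(S_n',P_{\nu_n})+\mathcal W(G_n',Z_{\nu_n})=o(\sqrt n).$$

Fix $\varepsilon>0$, and fix $\ell_0$ larger than the diameter of the support of $\varphi$. Choose a positive $f_0\le f$, constant on the cells of a regular partition of $I^d$ and uniformly close to $f$. Fill each dilated cell with cubes $\mathcal C$ of side $\ell$, placed on a grid of spacing $\ell+\ell_0$. Let $\nu_{\mathcal C}$ be the restriction of $f_0(n^{-1/d}x)\,dx$ to $\mathcal C$, and let $\nu_n'=\sum\nu_{\mathcal C}\le\nu_n$.

If $f_0$ is close enough to $f$ and $\ell$ is large enough, then for all large $n$,
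$$(\nu_n-\nu_n')(\mathbb R^d)\le\varepsilon n,\qquad\Big|n^{-1}\sum_{\mathcal C}\mathcal E(v,\nu_{\mathcal C})-\kappa_f(v)\Big|\le\varepsilon.\tag{3.3}$$
Removing the independent components with intensity $\nu_n-\nu_n'$, we get
$$\mathcal W(S_n',P_{\nu_n'})+\mathcal W(G_n',Z_{\nu_n'})\le\big(2\sqrt{\varepsilon\|v\|_1}+o(1)\big)\sqrt n.\tag{3.4}$$
As $\varepsilon$ is arbitrary, subadditivity, (3.3) and (3.4) give $\limsup\inf_{B_n}\mathbb EL_n(v)\le\kappa_f(v)$.

Conversely, glue $P=P_{\nu_n'}$ and $Z=Z_{\nu_n'}$ to a given coupling according to (3.4). Their restrictions to distinct cubes have disjoint supports after convolution with $\varphi$. Therefore
$$\|P-Z\|_v^2=\sum_{\mathcal C}\|P_{\mathcal C}-Z_{\mathcal C}\|_v^2.$$
Kantorovich duality (Villani 2009, Theorem 5.10) provides bounded continuous functions $F_{\mathcal C},F'_{\mathcal C}$ with
$$F_{\mathcal C}(y)+F'_{\mathcal C}(z)\le\|y-z\|_v^2,\qquad\mathbb EF_{\mathcal C}(P_{\mathcal C})+\mathbb EF'_{\mathcal C}(Z_{\mathcal C})\ge\mathcal E(v,\nu_{\mathcal C})-\varepsilon\ell^d.$$
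Up to translation, a finite list of such pairs serves for all cubes and all $n$.

The $P_{\mathcal C}$ are independent, and so are the $Z_{\mathcal C}$. The weak law of large numbers thus applies separately to $\sum F_{\mathcal C}(P_{\mathcal C})$ and $\sum F'_{\mathcal C}(Z_{\mathcal C})$, whatever their joint law. It gives $n^{-1}\|P-Z\|_v^2\succeq\kappa_f(v)-2\varepsilon$.

By (3.4), $L_n(v)^{1/2}$ differs from $n^{-1/2}\|P-Z\|_v$ by more than $\varepsilon^{1/4}$ with probability at most $4\|v\|_1\sqrt\varepsilon+o(1)$. Letting $\varepsilon\to0$ finishes the proof. □

*The lower bound.* Put $v_M=|\xi|^{-2s}\wedge M$, and define
$$\gamma(d,\alpha)=\sup_M\kappa(v_M,1),\qquad\Lambda=\gamma(d,\alpha)\int f^{2-p}.$$
By (3.2), $\kappa(v_M,t)=t^{2-p}\kappa(v_{Mt^p},1)$. Hence $\kappa_f(v_M)$ increases to $\Lambda$.

Let $a>0$, and let $\tilde v_n$ be weights with $\liminf\tilde v_n(\xi)\ge a|\xi|^{-2s}$ for $\xi\ne0$. Then $\|(av_M-\tilde v_n)_+\|_1\to0$ for each $M$. By (3.1) and Lemma 3.1,
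$$L_n(\tilde v_n)\succeq a\Lambda\quad\text{for every sequence of couplings.}\tag{3.5}$$
From now on $\mathcal W$ refers to $\|\cdot\|_w$. The choice $\tilde v_n=n^pw(n^{1/d}\cdot)$ gives
$$\liminf n^{-2\beta}\mathcal W(S_n,G_n)^2\ge\Lambda.$$

*The upper bound.* We apply Sect. 2 to $\Phi=\delta_{x_1}-\mu$ in $H^{-s}$. In this part, $C$ depends only on $d,\alpha,f$. The following lemma, proved in Appendix B, compares truncation of the eigenvalues with truncation of the weight.

**Lemma 3.2** *For all $T\in\mathbb H_0$ and $u>0$,*
$$C^{-1}\|T\|_{w\wedge u}^2\le\sum_k(\lambda_k\wedge u)T_k^2\le C\|T\|_{w\wedge u}^2.$$

Since $|\hat\Phi|\le2$ and $\int w\wedge u\le Cu^{1-1/p}$, the lemma gives $N(u)\le Cu^{-1/p}$. By (2.2), $\mathcal W(S_n,G_n)\le Cn^\beta$. In particular, $\Lambda$ is finite.

Fix an integer $j_0\ge1$ and a number $M_1\ge2$. Put $M_{j+1}=M_j^4$ and $u_j=M_jn^{-p}$. Lemma 3.1, applied to $v_{M_{j_0+1}}$, gives couplings with
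$$\mathbb E\|\Delta\|^2_{w\wedge u_{j_0+1}}\le(\Lambda+o(1))\,n^{2\beta}.\tag{3.6}$$
As $u_{j+1}\ge2u_j$, every $\lambda>0$ satisfies
$$\sum_{j=1}^{j_0}\mathbb 1_{\lambda>u_j}(\lambda\wedge u_{j+1})\le3(\lambda\wedge u_{j_0+1}).$$
By Lemma 3.2 and (3.6), for each large $n$ there is thus an index $j\le j_0$ such that, with $u=u_j$ and $U=u_{j+1}$,
$$\mathbb E\sum_{\lambda_k>u}(\lambda_k\wedge U)\Delta_k^2\le Cn^{2\beta}/j_0.$$
Using Lemma 3.2 again,
$$u\,\mathbb E|\Pi_u\Delta|^2+\mathbb E\|\Pi_u\Delta\|_{w\wedge U}^2\le Cn^{2\beta}/j_0.\tag{3.7}$$

We next estimate $T=\Delta-\Pi_u\Delta$ at the frequencies where $w>U$. It is the difference of two centered vectors whose covariance operators have norm at most $nu$. Let $\chi$ be a fixed smooth cutoff equal to $1$ near $I^d$. Then $\hat T(\xi)=T(\chi e^{-2\pi i\xi\cdot})$, and this test function has squared $H^s$ norm at most $C/w(\xi)$. Hence $w(\xi)\,\mathbb E|\hat T(\xi)|^2\le Cnu$, and
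$$\mathbb E\int_{w>U}|\hat T|^2w\le CnuU^{-1/p}=Cn^{2\beta}M_j^{1-4/p}\le Cn^{2\beta}/M_1.$$
Together with (3.6) and (3.7), this yields
$$(\mathbb E\|T\|_w^2)^{1/2}\le n^\beta\big(\sqrt\Lambda+o(1)+Cj_0^{-1/2}+CM_1^{-1/2}\big).\tag{3.8}$$
Finally, (2.3) applies to $\Pi_u\Phi$ with $N_0=Cu^{-1/p}\le CnM_1^{-1/2}$. It gives
$$\mathcal W(\Pi_uS_n,\Pi_uG_n)\le Cn^\beta M_1^{-\beta/4}.\tag{3.9}$$

Fix $0<\varepsilon<1/2$, and write a large sample size as $n'=n+m$ with $m=\lceil\varepsilon n'\rceil$. Theorem 2.2 and (3.7)–(3.9) give
$$\limsup_{n'\to\infty}\,(n')^{-\beta}\mathcal W(S_{n'},G_{n'})\le\sqrt\Lambda+C\big((\varepsilon j_0)^{-1/2}+M_1^{-\beta/4}+\varepsilon^\beta\big).$$
Let $j_0$ and $M_1$ tend to infinity, and then let $\varepsilon\to0$. This proves the limit formula of Theorem 1.2. □

Let $(B_n^*)$ be a sequence of couplings attaining that limit. It is also optimal for all weights with the same tail.

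**Corollary 3.1** *Let $q_n$ be weights with $q_n\le C_0w$ for some constant $C_0$. Assume that $n^pq_n(n^{1/d}\xi)\to a|\xi|^{-2s}$ for $\xi\neq0$. Then $Y_n=n^{\alpha/d}\|X^{(n)}-B_n\|_{q_n}^2$ satisfies $Y_n\succeq a\Lambda$ for all couplings, and $Y_n\to a\Lambda$ in $L^1$ for $(B_n^*)$.*

*Proof.* The first assertion is (3.5), which is trivial when $a=0$. For $(B_n^*)$, apply (3.5) also to the rescaled weights $C_0w-q_n$. The expectations of the two errors have a sum tending to $C_0\Lambda$, so $\limsup\mathbb EY_n\le a\Lambda$. Since $\mathbb E(a\Lambda-Y_n)_+\to0$, convergence in $L^1$ follows. □

*The size of the constant.* At frequencies well above $n^{1/d}$, no coupling can correlate the two processes appreciably on average. Put
$$R_n(v)=\int\big(\hat X^{(n)}\,\overline{\hat B_n}\big)(n^{1/d}\xi)\,v(\xi)\,d\xi.$$
The next lemma is proved in Appendix C.

**Lemma 3.3** *Let $v$ be a bounded weight supported in $\{|\xi|\le\rho\}$. For $n\ge n_0(d)$ and any coupling,*
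$$\mathbb E|R_n(v)|\le Cb^{3/2}\|v\|_2\sqrt{d\log(2+d\rho)},$$
*where $C$ is absolute.*

*Proof of Theorem 1.3(i) and of the positivity of $\gamma$.* Take $f=1$. All constants $C$ in this proof are absolute.

Let $\mathbb B_V$ be the centered ball of volume $V\ge1$. Its radius is at most $\sqrt d\,V^{1/d}$. For any couplings, put $m_n(V)=\mathbb EL_n(\mathbb 1_{\mathbb B_V})\in[0,4V]$. Expanding the square and using Lemma 3.3,
$$\limsup_n|m_n(V)-2V|\le\min\big(2V,\ C\sqrt{V(d\log d+\log V)}\big).\tag{3.10}$$
With $M_0=\omega_d^p$, we have
$$v_{M_0}=p\,\omega_d^p\int_1^\infty\mathbb 1_{\mathbb B_V}V^{-p-1}dV.$$
By (3.10), $\liminf m_n(V)\ge V$ for large $V$. Fatou's lemma and Lemma 3.1 give $\kappa(v_{M_0},1)>0$. Hence $\gamma(d,\alpha)>0$ for all $0<\alpha<d$.

Now integrate (3.10), splitting the range at $V=d^4$. Since $2p/(p-1)=2d/\alpha+2$, every sequence of couplings satisfies
$$\limsup_n\big|\omega_d^{-p}\,\mathbb EL_n(v_{M_0})-2d/\alpha\big|\le C\log d.\tag{3.11}$$
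By Lemma 3.1, this proves the lower estimate for $\gamma$.

For the upper estimate, fix $M>M_0$ and let $v=v_M-v_{M_0}$. This weight is continuous and supported in $\mathbb B_1$. By (3.11) and Lemma 3.1, it suffices to find couplings with $\limsup\mathbb EL_n(v)\le C\omega_d^p$.

Consider the periodic analogue
$$L_n^\circ(v)=n^{-2}\sum_{k\in\mathbb Z^d}v(n^{-1/d}k)\,|\hat\Delta(k)|^2.$$
For this quadratic form, the normalized coordinates of $\Phi$ are $\sqrt2\cos(2\pi k\cdot x_1)$ and $\sqrt2\sin(2\pi k\cdot x_1)$. Thus
$$N(u)=\#\{k\ne0:v(n^{-1/d}k)>n^2u\}.$$
This vanishes if $n^2u\ge M$. Otherwise the points counted lie in the centered ball of volume $n\min(1,\omega_d(n^2u)^{-1/p})$. That volume is at least $n\omega_dM^{-1/p}$, so for large $n$, uniformly in $u$, the count is at most twice the volume.

We may therefore use (2.3) with $A_0=2\omega_dn^{1-2/p}$ and $N_0=2n$. As $\beta\ge1/4$, it gives couplings with $\mathbb EL_n^\circ(v)\le C\omega_d^p$.

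It remains to check that $\mathbb EL_n(v)-\mathbb EL_n^\circ(v)\to0$. Take $v'=|\hat\varphi|^2$ with $\varphi$ as in Lemma 3.1, and put $\varphi_n=\varphi(n^{1/d}\cdot)$. Then $L_n(v')=\int|\varphi_n*\Delta|^2$, and $L_n^\circ(v')$ is the same integral on the torus. The integrands have bounded expectations and agree outside an $O(n^{-1/d})$ neighborhood of $\partial I^d$. So the assertion holds for $v'$.

Replacing $v'$ by $v$ changes $\mathbb EL_n$ by at most $4\|v-v'\|_1$. It changes $\mathbb EL_n^\circ$ by at most a Riemann sum converging to the same quantity. This quantity can be made arbitrarily small.

The statement about $c_d$ follows from Stirling's formula. □

## 4 Similar copies of a kernel and density estimators

Let $D_n^\alpha(\Psi,h)$ be (1.2) with $r^{\alpha-d}$ in place of $r^{1-d}$. Let $m_\Psi(t)$ be the mean of $|\hat\Psi|^2$ on the sphere of radius $t$. Plancherel's formula in $x$, extended from smooth kernels by $L^2$ approximation, gives almost surely
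$$D_n^\alpha(\Psi,h)=\|X^{(n)}-B_n\|_{q_h}^2,\qquad q_h(\xi)=|\xi|^{-d-\alpha}Q(h|\xi|),\tag{4.1}$$
where
$$Q(R)=\frac2R\int_{R/2}^Rt^{d+\alpha}m_\Psi(t)\,dt.$$
Suppose that $Q$ has a finite limit $a$ at infinity. Then $Q$ is bounded. Also $q_h\le\|\Psi\|_1^2$ for $h\le1$, so $q_h\le C_0w$ uniformly in $h\le1$. Under (1.3), Corollary 3.1 therefore applies to $q_{h_n}$ with this value of $a$.

*Proof of Theorem 1.1(i).* Take $\alpha=1$. Beretti and Gennaioli (2024) proved that every $\Psi\in BV(\mathbb R^d)\cap L^\infty$ satisfies
$$\lim_{R\to\infty}\frac{2\pi^2}R\int_{|\xi|\le R}|\xi|^2|\hat\Psi(\xi)|^2d\xi=J(\Psi).$$
A version with difference quotients is due to Poliakovsky (2017). It follows that $Q(R)\to J(\Psi)/(2\pi^2d\omega_d)$. Corollary 3.1 gives the result, with $c_d=\gamma(d,1)/(2\pi^2d\omega_d)$. □

*Proof of Corollary 1.2.* The left side is $n^{\alpha/d}D_n^\alpha(\Psi,h_n)$. With $\mathcal J$ denoting Bessel functions,
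$$\hat\Psi(\xi)=\pi^{-\delta}\Gamma(\delta+1)\,|\xi|^{-d/2-\delta}\mathcal J_{d/2+\delta}(2\pi|\xi|)$$
(Stein and Weiss 1971, Chap. IV). Hence, for some phase $t_0$,
$$t^{d+\alpha}m_\Psi(t)=\pi^{-2\delta-2}\Gamma(\delta+1)^2\cos^2(2\pi t-t_0)+O(1/t).$$
So $Q(R)\to\Gamma(\delta+1)^2/(2\pi^{2\delta+2})$, and Corollary 3.1 applies. □

*Proof of Theorem 1.1(ii).* Take $\Psi=\mathbb 1_A$ and $\alpha=1$. Put $\tau(R)=\int_{|\xi|>R}|\hat\Psi|^2$. We claim that
$$R\,\tau(R)\to\infty,\qquad0<\tau(R/2)\le32\,\tau(R).\tag{4.2}$$

*Proof of* (4.2). Let $z$ be a centered normal vector with covariance $(2\pi^2)^{-1}\mathrm{Id}$, and set
$$F(R)=\int\big(1-e^{-|\xi|^2/R^2}\big)|\hat\Psi|^2d\xi=\tfrac12\,\mathbb E\operatorname{vol}\big(A\,\triangle\,(A+z/R)\big)>0.$$
Suppose that $RF(R)$ were bounded along a sequence tending to infinity. By Fatou's lemma, almost every directional derivative of $\mathbb 1_A$ would be a finite measure, and $A$ would have finite perimeter. So $RF(R)\to\infty$.

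The triangle inequality gives $F(R)\le kF(kR)$ for integers $k\ge1$. Clearly $\tau\le2F$. Since $y/2\le1-e^{-y}\le y$ on $[0,1]$,
$$F(4R)\le\tau(R)+F(R)/8\le\tau(R)+F(4R)/2.$$
Thus $F(R)\le4F(4R)\le8\tau(R)$. It follows that $\tau(R/2)\le2F(R/2)\le4F(R)\le32\tau(R)$, and (4.2) is proved.

Now let $H=n^{1/d}h_n$, fix $\rho\ge2$, and define
$$\tilde v_n(\xi)=\frac{\tau(H|\xi|/2)-\tau(H|\xi|)}{\tau(\rho H)}\,|\xi|^{-d}\,\mathbb 1_{|\xi|>\rho}.$$
We have $Q(R)\ge cR\,(\tau(R/2)-\tau(R))$ with $c=c(d)>0$. By (3.1) and (4.1),
$$n^{1/d}D_n(\Psi,h_n)\ge c\,H\tau(\rho H)\,L_n(\tilde v_n).\tag{4.3}$$
By (4.2), $\tilde v_n\le32|\xi|^{-d}$. With $c_0=d\omega_d\log2$, we also have
$$\|\tilde v_n\|_1=\frac{d\omega_d}{\tau(\rho H)}\int_{\rho H/2}^{\rho H}\tau(t)\frac{dt}t\in[c_0,32c_0].$$

Put $Y_n=n^{-1}\|G_n'\|_{\tilde v_n}^2$, so that $L_n(\tilde v_n)\ge Y_n-2|R_n(\tilde v_n)|$. Since $\hat\mu\in L^2$, we have $\mathbb EY_n\ge c_0-O(1/n)$. For the norm $\|\cdot\|_{\tilde v_n}$, the covariance of $G_n'$ has operator norm at most $b\|\tilde v_n\|_\infty$ and trace at most $n\|\tilde v_n\|_1$. Hence $\operatorname{Var}Y_n=O(1/n)$.

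Summing Lemma 3.3 over the shells $2^j\rho<|\xi|\le2^{j+1}\rho$ gives
$$\mathbb E|R_n(\tilde v_n)|\le C\rho^{-d/2}\sqrt{\log\rho},$$
with $C=C(d,f)$. Therefore
$$\limsup_n\mathbb P\big(L_n(\tilde v_n)<c_0/2\big)\le C\rho^{-d/2}\sqrt{\log\rho}.$$
For each fixed $\rho$, (4.2) gives $H\tau(\rho H)\to\infty$. We conclude from (4.3) by letting $\rho\to\infty$. □

*Proof of Theorem 1.3(ii).* Let $\ell$ be the side of the cells, and let $\bar g$ be the function obtained by averaging $g$ on each cell. In a cellwise coupling, $B_n(g-\bar g)$ is independent of the pair formed by the sample and the cell values. The mean square error on $g$ is therefore at least $\int_{I^d}|g-\bar g|^2$.

For $g=e^{-2\pi i\xi\cdot}$, this integral equals $1-\mathbb E\cos(2\pi\ell\,\xi\cdot z)$, where $z$ is the difference of two independent uniform points of $I^d$. Since $n^{1/d}\ge1/\ell$, (4.1) gives
$$n^{1/d}\,\mathbb ED_n(\Psi,h_n)\ge\int|\xi|^{-d-1}Q(h_n|\xi|/\ell)\,\big(1-\mathbb E\cos(2\pi\xi\cdot z)\big)\,d\xi.$$
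Apply Fatou's lemma and the identity $\int_0^\infty t^{-2}(1-\cos2\pi ty)\,dt=\pi^2|y|$. The lower limit is at least $\frac12J(\Psi)\min_{|e|=1}\mathbb E|e\cdot z|$.

The variable $e\cdot z$ has variance $1/6$ and fourth moment at most $3/36$. Hölder's inequality gives $\mathbb E|e\cdot z|\ge18^{-1/2}>2/9$. □

## Appendix: Proofs of Lemmas 2.1, 3.2 and 3.3

### A. Proof of Lemma 2.1

Relative entropy is at most the $\chi^2$ divergence. Let $r=1/(m+1)$, and let $\zeta'$ be an independent copy of $\zeta$. A Gaussian integration (Zhai 2018, Lemma 4.1) gives $1+\chi^2=\mathbb Ee^Y$, where
$$Y=\frac{2r\,\zeta\cdot\zeta'-r^2(|\zeta|^2+|\zeta'|^2)}{2(1-r^2)}-\frac k2\log(1-r^2).$$
We have $1\le k\le N$, $r\le1/2$ and $rN\le1$. Hence $|Y-r\,\zeta\cdot\zeta'|\le Cr^2N$ and $|Y|\le CrN\le C$.

Using $\mathbb E(\zeta\cdot\zeta')^2=k$ and $-\log(1-r^2)\le r^2/(1-r^2)$, we obtain
$$\mathbb EY\le-kr^2/2,\qquad\mathbb EY^2\le kr^2+Cr^3N^2,\qquad\mathbb E|Y|^3\le Cr^3N^2.$$
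Since $Y$ is bounded by an absolute constant, $e^Y\le1+Y+Y^2/2+C|Y|^3$. It follows that $\chi^2\le Cr^3N^2$. □

### B. Proof of Lemma 3.2

Define $\psi_k$ by $\hat\psi_k=w\hat\phi_k$. These functions are orthonormal in $H^s$, and $\langle T,\phi_k\rangle=T(\psi_k)$. On $I^d$, put $e_k=\lambda_k^{-1/2}(\psi_k-\mu(\psi_k))$.

Then $\Phi_k=e_k(x_1)$, so the $e_k$ are centered and orthonormal in $L^2(\mu)$. Moreover $\lambda_k^{1/2}\phi_k=\mathbb E(\Phi_k\Phi)=e_k\mu$. Every $T\in\mathbb H_0$ therefore has the expansion $T=\sum T_k\,e_k\mu$ in $H^{-s}$.

By Plancherel's formula, $\|\Pi_uT\|_{w\wedge u}^2\le ub\,|\Pi_uT|^2$. Also $\|T-\Pi_uT\|_{w\wedge u}^2\le\sum_{\lambda_k\le u}\lambda_kT_k^2$. These two bounds give the first inequality.

For the second, take a finitely supported sequence with $\sum a_k^2=1$, and put
$$g=\sum a_k(\lambda_k\wedge u)^{1/2}e_k.$$
Then $\int_{I^d}g^2dx\le u/\min f$. On $I^d$ we have $g=\psi-\mu(\psi)$, with $\|\psi\|_{H^s}\le1$. As $s>d/2$, $|\mu(\psi)|\le C$. So $g$ is the restriction of a function of $H^s$ norm at most $C$.

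Stein's extension operator for the cube (Stein 1970, Chap. VI) is bounded on $L^2$ and on all Sobolev spaces of integer order. By interpolation, restriction followed by this extension is bounded on $H^s(\mathbb R^d)$. Thus $g$ has an extension $\tilde g$ with $\|\tilde g\|_{H^s}\le C$ and $\|\tilde g\|_2^2\le Cu$.

It follows that $\int|\hat{\tilde g}|^2/(w\wedge u)\le C$. By the expansion of $T$ and the Cauchy–Schwarz inequality,
$$\sum a_k(\lambda_k\wedge u)^{1/2}T_k=T(\tilde g)\le C\|T\|_{w\wedge u}.$$
Taking the supremum over $(a_k)$ finishes the proof. □

### C. Proof of Lemma 3.3

We have $R_n(v)=n^{-1}S_n'(Y)$, where $Y=\hat v*G_n'$ is a smooth centered Gaussian field. Put $\sigma=\sqrt b\,\|v\|_2$. By Plancherel's formula,
$$\mathbb EY(x)^2\le\sigma^2,\qquad\mathbb E(Y(x)-Y(y))^2\le(2\pi\rho\,\sigma|x-y|)^2.$$
A unit cube $\mathcal C$ is therefore covered by $(1+2\pi\rho\sqrt d/\varepsilon)^d$ balls of radius $\varepsilon\sigma$ for the metric of $Y$. Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand 1991) give
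$$\Big(\mathbb E\sup_{\mathcal C}Y^2\Big)^{1/2}\le C\sigma\sqrt{d\log(2+d\rho)}.$$
The number of dilated observations in $\mathcal C$ is binomial with mean at most $b$, and $b\ge1$. So the total variation of $S_n'$ on $\mathcal C$ has $L^2$ norm at most $3b$.

For $n\ge n_0(d)$, the cube $n^{1/d}I^d$ is covered by at most $2n$ unit cubes. Applying the Cauchy–Schwarz inequality on each of them proves the lemma. □

## References

Beardwood, J., Halton, J.H., Hammersley, J.M.: The shortest path through many points. Proc. Camb. Philos. Soc. **55**, 299–327 (1959)

Beck, J.: Lower bounds on the approximation of the multivariate empirical process. Z. Wahrscheinlichkeitstheor. Verw. Geb. **70**, 289–306 (1985)

Beretti, T., Gennaioli, L.: Fourier transform of BV functions and applications. arXiv:2407.13347 (2024)

Cattaneo, M.D., Yu, R.R.: Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191 (2024)

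Huang, L., Lin, J., Wang, T., Pang, L.: The positivity barrier in empirical-to-Gaussian approximation. arXiv:2612.19842 (2026)

Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent rv's and the sample df. I. Z. Wahrscheinlichkeitstheor. Verw. Geb. **32**, 111–131 (1975)

Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin: Springer 1991

Massart, P.: Strong approximation for multivariate empirical and related processes, via KMT constructions. Ann. Probab. **17**, 266–291 (1989)

Petrache, M., Serfaty, S.: Next order asymptotics and renormalized energy for Riesz interactions. J. Inst. Math. Jussieu **16**, 501–569 (2017)

Poliakovsky, A.: Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals. arXiv:1703.04208 (2017)

Rio, E.: Local invariance principles and their application to density estimation. Probab. Theory Relat. Fields **98**, 21–45 (1994)

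Stein, E.M.: Singular integrals and differentiability properties of functions. Princeton: Princeton University Press 1970

Stein, E.M., Weiss, G.: Introduction to Fourier analysis on Euclidean spaces. Princeton: Princeton University Press 1971

Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)

Villani, C.: Optimal transport: old and new. Berlin: Springer 2009

Zador, P.L.: Asymptotic quantization error of continuous signals and the quantization dimension. IEEE Trans. Inf. Theory **28**, 139–149 (1982)

Zhai, A.: A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab. Theory Relat. Fields **170**, 821–845 (2018); numbering as in arXiv:1602.05565
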